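\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Search}{\mathrm{Search}}

\title{Integer Feasibility Games Are Short: Quasi-Polynomial Bounds\\ for Every Markov Basis and Every Toric Gr\"obner Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many moves does it take to win the game that Wu and De Loera attach to an integer feasibility problem? The positions are the nonnegative integer solutions of a homogeneous configuration $Ax=b$ with $n$ variables, and the moves generate the toric ideal of $A$. Algebra guarantees that any two positions are connected, but the known general bounds on the length of the connection are exponential in $n$. We prove that for \emph{every} generating set of degree at most $\delta$, any two positions $x,y$ are joined by at most $(n\delta)^{O(\log n)}\|x-y\|_1$ moves. For \emph{every} Gr\"obner basis, a position with entry sum $D$ can be taken to the optimum by $(D+1)^{O(\log n)}$ improving moves. A randomized player who sees only one improving move at a time finds the optimum after inspecting $(2nD)^{O(\sqrt n)}$ positions in expectation. In contrast, a careless player can make exponentially many improving moves, already on 2-way tables with all margins equal to one.
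\end{abstract}

\section{Introduction}

Wu and De Loera \cite{WD} proposed to decide integer feasibility by playing a game. The system is encoded as a face of a 3-way axial transportation polytope \cite{DO}. The player starts from any table with the right margins and applies moves from a Gr\"obner basis, trying to empty a set of forbidden cells. They point to two obstacles. Episodes may be very long when only basis moves are allowed, and on an infeasible instance the player may have to inspect every table.

Behind both obstacles is a question that goes back to the first uses of toric ideals in optimization \cite{CT} and statistics \cite{DS}. A generating set of a toric ideal, or \emph{Markov basis}, connects all solutions of $Ax=b$, and a Gr\"obner basis directs them to the optimum. How long are the paths?

Good answers are known for special sets of moves. Graver bases reach the optimum in polynomially many long steps \cite{HOW}, and distance-reducing Markov bases give short paths by definition \cite{TA,CK}. For an arbitrary Markov basis, the closest earlier result is due to Stanley and Windisch \cite[Proposition 3.7]{SW}. They show that $x$ and $y$ are joined by at most $C\|x-y\|_1$ moves, where $C$ is the largest diameter of the fiber of a Graver element. Counting the points of these fibers gives only an exponential bound on $C$. On the algorithmic side, computing a toric normal form from the matrix alone is NP-hard \cite{CO}. We know of no earlier subexponential algorithm even when the Gr\"obner basis is given.

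Our main result is that $C$ can be taken quasi-polynomial in the number of variables and the degree of the moves, with no dependence on the entries of $A$ or on its Graver basis. We then bound the length of the shortest improving play, and give a subexponential strategy for finding the optimum.

The starting point is that the positions containing a given partial table form a game of their own, with the same moves. They therefore behave like the vertices on a face of a polytope, and the halving argument of Kalai and Kleitman \cite{KK} applies, in the layered form of \cite{EHRR} and its multiset version \cite{San}. Our results on improving moves adapt Kalai's monotone and randomized versions of that argument \cite{K1,K2}; see also \cite{MSW}.

Halving alone gives a bound that grows like $\|x-y\|_1^{\log n}$. The linear bound needs a second idea, which uses the lattice. We stop setting aside units of a cell once a small stock has been collected. When every cell that still varies has its stock, the player can follow a rounded straight line, and the stock pays for the rounding errors.

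\section{Basic notions: fibers, moves and Gr\"obner bases}

Let $A$ be an integer matrix with $n\ge2$ columns, which we call \emph{cells}. We assume that $A$ is \emph{homogeneous}, meaning that $(1,\dots,1)$ lies in its row space. This holds for tables with fixed margins, with or without forbidden cells. Throughout the paper,
\[
k=\lfloor\log_2 n\rfloor+1 .
\]

A \emph{fiber} is a nonempty set $F=\{x\in\N^n: Ax=b\}$. All its points have the same entry sum $|x|$, the \emph{degree} of the fiber. A \emph{move} is a nonzero vector $g\in\ker_\Z A$. We write $g=g^+-g^-$ for its positive and negative parts, and its degree is $|g^+|=\|g\|_1/2$. A finite set $G$ of moves is a \emph{Markov basis} if every fiber is connected by steps $x\mapsto x\pm g$, with $g\in G$, that stay in the fiber. We write $\dist_G(x,y)$ for the least number of such steps from $x$ to $y$.

Fix a term order $\succ$ on $\N^n$. The least point of a fiber is its \emph{sink}. A finite set $G$ of moves with $g^+\succ g^-$ is a \emph{Gr\"obner basis} if every point $x$ other than a sink admits an \emph{improving move}, that is, some $g\in G$ with $x-g\ge0$. These definitions agree with the algebraic ones for the toric ideal of $A$, and the sink is the exponent of the normal form \cite[Chapter 5]{St}.

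We say that $A$ is \emph{normal} if every $b\in A\Z^n\cap A\R^n_{\ge0}$ lies in $A\N^n$. Axial transportation matrices are normal, by the north-west corner rule.

For a fiber $F$ and $v\in\N^n$, put $F_v=\{z\in F: z\ge v\}$. We think of $v$ as being held aside while the game goes on.

\begin{lemma}\label{lem:hold}
Suppose that $F_v$ is nonempty. Then $F_v-v$ is a fiber. Every Markov basis connects $F_v$ by steps inside $F_v$, and the least point of $F_v$ is $v$ plus the sink of $F_v-v$.
\end{lemma}

Indeed, $F_v-v$ is the fiber of $b-Av$, and translation preserves both steps and term orders. In particular, to join two points $x,y$ we may hold their coordinatewise minimum and play in a fiber of degree $\|x-y\|_1/2$.

\section{The Length of a Game is Almost the Distance Between Tables}

We first let the player apply moves in either direction. A move of degree at most $\delta$ changes a position by at most $2\delta$ in the $1$-norm. Our main theorem says that the resulting lower bound is always correct up to a quasi-polynomial factor.

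\begin{theorem}\label{thm:dist}
Let $G$ be any Markov basis of $A$ whose moves have degree at most $\delta$, where $\delta$ is a positive integer. For all $x,y$ in the same fiber,
\[
\frac{\|x-y\|_1}{2\delta}\ \le\ \dist_G(x,y)\ \le\ K\,\frac{\|x-y\|_1}{2},
\qquad K=(2n^2\delta+1)^{2k}.
\]
If $A$ is normal, the upper bound also holds with $K=(4n^2+1)^k$, whatever the degrees of the moves.
\end{theorem}

The proofs of all three theorems are in the Appendix. Theorem \ref{thm:dist} applies to every fiber, including the sparse ones where nonnegativity blocks most moves.

It also has a consequence that does not mention paths. A positive vector belongs to the log-linear model of $A$ exactly when it satisfies the binomial equations of a Markov basis. Taking $\varphi$ to be its logarithm, we see that this test is stable.

\begin{corollary}
Let $G$ and $K$ be as in Theorem \ref{thm:dist}. If $\varphi\in\R^n$ satisfies $|\varphi\cdot g|\le\varepsilon$ for all $g\in G$, then $\varphi$ is within $K\varepsilon/2$ of the row space of $A$ in the maximum norm.
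\end{corollary}

\begin{proof}
For $u\in\ker_\Z A$, a shortest path from $u^+$ to $u^-$ gives $|\varphi\cdot u|\le K\varepsilon\|u\|_1/2$. By scaling and density this holds on the real kernel. The claim follows by linear programming duality.
\end{proof}

\section{Every Gr\"obner Game Has a Short Improving Play}

Now we require every move to improve the position. The reductions in Steps 3 and 5 of \cite[Algorithm 1]{WD} are plays of this kind.

\begin{theorem}\label{thm:mono}
Let $G$ be any Gr\"obner basis of $A$ for any term order. Let $x^*$ be the sink of the fiber of $x$, and put $D=\|x-x^*\|_1/2\le|x|$. Then $x$ can be taken to $x^*$ by at most
\[
n\binom{D+k}{k}\ \le\ n(D+1)^k
\]
improving moves from $G$.
\end{theorem}

The dependence on the margins disappears if we allow \emph{long steps} $x\mapsto x-\lambda g$ with $\lambda$ a positive integer. Recall that the Graver basis consists of the moves $u$ for which no other move $u'$ has $u'^+\le u^+$ and $u'^-\le u^-$.

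\begin{corollary}
If the Graver elements of $A$ have degree at most $\gamma$, then every point of every fiber can be taken to its sink by at most $2n^2(\gamma+1)^k$ long improving steps from any Gr\"obner basis.
\end{corollary}

\begin{proof}
By a theorem of Seb\H{o} \cite{Seb}, in the form of \cite[Lemma 3.12]{SW}, we can write $x-x^*=\sum_j\lambda_ju_j$ with positive integers $\lambda_j$ and at most $2n-2$ Graver elements $u_j$, with no cancellation in any coordinate. Thus $\sum_j\lambda_ju_j^+\le x$ and $u_j^-\le x^*$. By Lemma \ref{lem:hold}, $u_j^-$ is a sink. Take the play from $u_j^+$ to $u_j^-$ given by Theorem \ref{thm:mono}, multiply it by $\lambda_j$, and perform these plays one after another.
\end{proof}

For $l\times m$ tables the Graver elements are cycles, so $\gamma\le\min(l,m)$ and the bound is quasi-polynomial in the format alone.

\section{Finding the Sink Without Visiting Every Table}

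The play in Theorem \ref{thm:mono} is chosen with knowledge of the whole fiber. We now give the player only a \emph{move oracle}. Given a point of $\N^n$, the oracle reports that it is a sink or returns one improving move, which may be chosen adversarially. This covers both an explicit Gr\"obner basis and one generated on the fly.

A \emph{token} is a pair $(i,t)$ consisting of a cell and a positive integer. A point $z$ \emph{carries} $(i,t)$ if $z_i\ge t$. A point of degree $D$ carries exactly $D$ tokens, and its whole fiber carries at most $nD$. The strategy is to explore until many tokens have been seen, hold one at random, and solve the smaller game.

\medskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1} \ $\Search_j(x)$
\smallskip
\hrule
\smallskip
\noindent\emph{Input:} A point $x\in\N^n$, an integer $j\ge0$ and a move oracle.

\noindent\emph{Output:} The sink of the fiber of $x$.
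\begin{enumerate}
\item Visit $x$. If $x=0$, return it. If $j=0$, put $y=x$ and go to Step 4.
\item Run $\Search_{j-1}(x)$, and interrupt it as soon as the points it has visited carry at least $2^{j-1}$ distinct tokens. If it finishes first, return its answer. Otherwise let $U$ be the set of these tokens.
\item Choose $(i,t)\in U$ uniformly at random, and a point $z$ from Step 2 that carries it. Put $y=te_i+\Search_j(z-te_i)$.
\item Call the oracle at $y$. If $y$ is a sink, return it. If the oracle gives a move $g$, return $\Search_j(y-g)$.
\end{enumerate}
\hrule
\medskip

Points visited by a recursive call also count as visited by its caller. For the call in Step 3, we first add $te_i$ back.

\begin{theorem}\label{thm:alg}
Let $|x|=D\ge1$ and $j=\lfloor\log_2(nD)\rfloor+1$. Then $\Search_j(x)$ returns the sink of the fiber of $x$. Its expected number of oracle calls is at most
\[
\min\Big\{(2nD)^{O(\sqrt n)},\ \ (2nD)^{O(1)}e^{O(\sqrt{D\log(2nD)})}\Big\},
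\]
with absolute implied constants. The remaining work is polynomial in $n$ and $D$ per call.
\end{theorem}

Let us state what this says about the table game. Choose a term order that first compares the total weight on the forbidden cells. A winning table then exists exactly when the sink is one. Theorems \ref{thm:mono} and \ref{thm:alg} give the following.

\begin{corollary}\label{cor:game}
Consider the game on axial tables with $n$ cells and entry sum $N\ge1$, played with any Gr\"obner basis for such an order. If it can be won, it can be won from every table in at most $n(N+1)^k$ improving moves. Whether or not it can be won, Algorithm 1 decides which is the case with $(2nN)^{O(1)}e^{O(\sqrt{N\log(2nN)})}$ oracle calls in expectation.
\end{corollary}

For $q\times q\times q$ tables with all margins one, this is $e^{O(\sqrt{q\log q})}$ calls, while the game has $(q!)^2$ positions. The corollary counts calls and does not bound the cost of producing a move for this order. The explicit moves of \cite{WD} belong to a different order, and we do not shorten the enumeration in Step 4 of their algorithm.

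\section{Examples}

\subsection{The constant grows with the number of cells}

Take $A=(1\ \cdots\ 1)$ with the moves $e_i-e_{i+1}$. Going from $De_1$ to $De_n$ takes $D(n-1)$ moves. So the constant in Theorem \ref{thm:dist} cannot be smaller than $n-1$.

\subsection{Generating the lattice is not enough}

Take cells $a_0,b_0$ and $a_h,b_h,p_h,q_h,r_h$ for $1\le h\le L$. Use the move $a_0\to b_0$ and, for each $h$, the three moves
\[
a_h+p_h\to a_{h-1}+q_h,\qquad b_{h-1}+q_h\to a_{h-1}+r_h,\qquad b_{h-1}+r_h\to b_h+p_h .
\]
On the coordinates $a_L,q_L,r_L,\dots,a_1,q_1,r_1,a_0$ these moves form a triangular matrix with diagonal entries $\pm1$. Hence they are a basis of $\ker_\Z A$ for a homogeneous matrix $A$.

In the presence of $p_1+\dots+p_h$, the moves turn $a_h$ into $b_h$ by turning $a_{h-1}$ into $b_{h-1}$ twice. So $a_L+\sum_hp_h$ is joined to $b_L+\sum_hp_h$ by $2^{L+2}-3$ moves, all used in the forward direction. By linear independence there is no shorter path, although the two positions are at $1$-norm distance $2$. Theorem \ref{thm:dist} therefore needs the moves to generate the ideal.

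\subsection{Careless play is exponentially slow on 2-way tables}

This example follows the pattern of the doubling constructions for 2-opt \cite{ERV}. Consider $4L\times4L$ tables with all margins one. Split the diagonal into $2\times2$ blocks, two on each level $1,\dots,L$. Each block has two fillings, \emph{on} and \emph{off}. Choose cell costs so that a block on level $h$ costs $3^h$ when on and $0$ when off.

Take a block $B$ on level $h\ge2$ that is on, with rows $3,4$ matched to columns $c,d$. Suppose that both blocks on level $h-1$ are off, with rows $1,2$ matched to $a,b$ and rows $5,6$ matched to $e,f$. Listing the columns used by rows $1,\dots,6$, the seven swaps
\begin{align*}
abcdef&\to cbadef\to cabdef\to cabedf\to cabfde\\
&\to cafbde\to bafcde\to badcfe
\end{align*}
turn $B$ off and both lower blocks on. The total cost drops by $3^{h-1}$.

By choosing the costs of the cells $3a,3b,4e,4f,3f,4b$ in this order, we can prescribe the costs of the first, second, third, fourth, sixth and fifth intermediate positions. So we can make every swap lower the cost. These six cells join $B$ to the level below it, and the sequence of no other block uses them.

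When all lower levels are off, we can now clear a block on level $h$ by making its seven swaps and then clearing the two blocks on level $h-1$. A block on level $1$ is cleared by one swap. Clearing a block on level $L$ thus takes $2^{L+2}-7$ improving swaps.

Refine the cost to a term order. Each of these swaps belongs to every Gr\"obner basis, because its two sides are the only points of their fiber. So even the reduced basis allows an exponentially long play, while Theorem \ref{thm:mono} provides one of length $L^{O(\log L)}$. The choice of moves, which is what an agent has to learn, matters by an exponential factor.

\section{Conclusions and Future Work}

Connecting every fiber forces a set of moves to connect every fiber efficiently. Distances are linear in the $1$-norm with a quasi-polynomial constant. Improving plays of length quasi-polynomial in the number of cells and the entry sum always exist, and the sink can be found with subexponentially many oracle calls when the entry sum is polynomial.

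We have not determined whether the constant in Theorem \ref{thm:dist} is polynomial in $n$ and $\delta$. This is an analogue for Markov bases of the polynomial Hirsch conjecture. Theorems \ref{thm:mono} and \ref{thm:alg} measure the margins by their size and not by their bit length. Corresponding bounds for long steps and binary margins, with no assumption on the Graver basis, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:dist}}

Fix a Markov basis $G$, a fiber $F$ of degree $D\ge1$ and a point $x\in F$. The \emph{layer} of $z\in F$ is $\ell(z)=\dist_G(x,z)$. One step changes the layer by at most one. By Lemma \ref{lem:hold}, each nonempty set $\ell(F_v)$ is therefore an interval of integers.

A \emph{window} is a pair $(v,J)$, where $J\subseteq\ell(F_v)$ is a nonempty interval of integers. Its \emph{points} are the $z\in F_v$ with $\ell(z)\in J$. Fix an integer $R\ge1$, the size of the stock. A cell $i$ is \emph{open} in the window if $v_i<R$ and some point $z$ of the window has $z_i>v_i$. Shrinking $J$ or increasing $v$ creates no new open cell.

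\begin{lemma}\label{lem:window}
If every window with no open cell has $|J|\le B$, where $B\ge1$, then every window has $|J|\le B(2nR+1)^k$.
\end{lemma}

\begin{proof}
Put $f_j=B(2nR+1)^j$. We show by induction on $j$ that a window with fewer than $2^j$ open cells has $|J|\le f_j$. The case $j=0$ is the hypothesis, and the case $j=k$ is the conclusion.

Let $j\ge1$. Define the \emph{shortage} of a window to be $s=\sum_{i\text{ open}}(R-v_i)$, so that $s\le nR$. We prove by induction on $s$ that a window with fewer than $2^j$ open cells satisfies
\begin{equation}\label{eq:short}
|J|\le B+2sf_{j-1}.
\end{equation}
The right side is at most $f_j$, so this suffices. If $s=0$ there is no open cell and \eqref{eq:short} holds.

Let $s\ge1$ and $J=[a,b]$. If fewer than $2^{j-1}$ cells are open, then $|J|\le f_{j-1}$ and we are done. Otherwise let $a'\in J$ be least such that $(v,[a,a'])$ has at least $2^{j-1}$ open cells. Let $b'\in J$ be greatest such that $(v,[b',b])$ has at least $2^{j-1}$ open cells. By the induction on $j$, each of the intervals $[a,a'-1]$ and $[b'+1,b]$ has at most $f_{j-1}$ elements. If $a'>b'$, they cover $J$ and \eqref{eq:short} follows.

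Suppose that $a'\le b'$. Fewer than $2^j$ cells are open in all, so some cell $i$ is open in both $(v,[a,a'])$ and $(v,[b',b])$. The interval $\ell(F_{v+e_i})$ then contains a number at most $a'$ and a number at least $b'$. Hence $(v+e_i,[a',b'])$ is a window. It has no new open cell, and its shortage is at most $s-1$. Therefore
\[
|J|\le 2f_{j-1}+B+2(s-1)f_{j-1},
\]
which is \eqref{eq:short}.
\end{proof}

We use Lemma \ref{lem:window} twice. The first use joins nearby points.

\begin{lemma}\label{lem:near}
If $z,z'$ lie in one fiber and $\|z-z'\|_1\le2d$, then $\dist_G(z,z')\le(2nd+1)^k-1$.
\end{lemma}

\begin{proof}
After holding the minimum of $z$ and $z'$, we may assume that the fiber has degree $D\le d$. The case $D=0$ is trivial. Otherwise take $x=z$ and $R=D$. In a window with no open cell, every point equals $v$. Indeed, either some $v_i\ge D$, and then $v$ already has full degree, or no coordinate of a point can exceed that of $v$. So Lemma \ref{lem:window} applies with $B=1$, and we apply it to the window $(0,\ell(F))$.
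\end{proof}

The second use takes a stock that does not depend on $D$.

\begin{lemma}\label{lem:line}
Suppose that the moves of $G$ have degree at most $\delta$, and let $R=n\delta$. Then every window with no open cell has $|J|\le D(2nR+1)^k$.
\end{lemma}

\begin{proof}
Let the window be $(v,[a,b])$, where we may assume $a<b$. Put $X=\{i:v_i\ge R\}$. Since no cell is open, all points of the window agree with $v$ outside $X$.

By Lemma \ref{lem:hold} there is a walk in $F_v$ from layer $a$ to layer $b$. End it at its first visit to layer $b$, and start it at the last earlier visit to layer $a$. We obtain a walk through points of the window, from some $z$ in layer $a$ to some $z'$ in layer $b$. All its moves are supported in $X$.

Among these moves choose a basis $g_1,\dots,g_r$ of their real span. Moves have entry sum zero, so $r\le n-1$. Write $z'-z=\sum_hc_hg_h$ with $c_h\in\R$, and let $M=\|z'-z\|_1/2$. This is an integer with $1\le M\le D$. For $0\le t\le M$ put
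\[
p_t=z+\frac tM(z'-z).
\]
Let $z_0=z$ and $z_M=z'$. For $0<t<M$ let
\[
z_t=z+\sum_{h=1}^r\Big\lfloor\frac{tc_h}{M}\Big\rceil g_h,
\]
where $\lfloor\cdot\rceil$ denotes a nearest integer.

Each error $z_t-p_t$ is supported in $X$ and has $1$-norm at most $r\delta\le R-\delta$. We have $p_t\ge v$, so the coordinates of $p_t$ in $X$ are at least $R$. Hence $z_t\ge0$, and so $z_t\in F$. Note that $z_t$ need not lie in $F_v$: this is where the stock is used.

Moreover $\|z_t-z_{t-1}\|_1\le2+2(R-\delta)\le2R$. By Lemma \ref{lem:near},
\[
b-a\ \le\ \dist_G(z,z')\ \le\ D\big((2nR+1)^k-1\big).
\]
Since $|J|=b-a+1$ and $D\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
The lower bound was noted before the theorem. For the upper bound let $x\ne y$. After holding their minimum, we may assume that their fiber $F$ has degree $D=\|x-y\|_1/2$. Lemmas \ref{lem:window} and \ref{lem:line}, with $R=n\delta$, show that the window $(0,\ell(F))$ has at most $D(2n^2\delta+1)^{2k}$ layers. This proves the first bound.

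Now let $A$ be normal. For $0\le t\le D$ put $p_t=x+\frac tD(y-x)$ and $v_t=\lfloor p_t\rfloor$. The vector $Ax-Av_t=A(p_t-v_t)$ lies in $A\Z^n\cap A\R^n_{\ge0}$. By normality there is a point $z_t\in F$ with $z_t\ge v_t$, and necessarily $z_0=x$ and $z_D=y$.

Both $z_t-v_t$ and $p_t-v_t$ are nonnegative with entry sum $D-|v_t|\le n-1$. Thus $\|z_t-p_t\|_1\le2(n-1)$, and so $\|z_t-z_{t-1}\|_1\le4n$. Lemma \ref{lem:near} with $d=2n$ gives $\dist_G(x,y)\le D(4n^2+1)^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}

For integers $D,j\ge0$ put
\[
H(D,j)=2^{j-1}\binom{D+j}{j}-\frac12\ \ge0 .
\]
Pascal's rule gives $H(D,j)=2H(D,j-1)+H(D-1,j)+1$ for $D,j\ge1$.

We prove the following claim. \emph{Let $x$ have degree $D$, and let $S$ be a set of fewer than $2^j$ cells. Then some play of at most $H(D,j)$ improving moves takes $x$ either to its sink or to a point whose support is not contained in $S$.}

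We use induction on $D+j$. If $D=0$ or $j=0$, the empty play works. Let $D,j\ge1$, and let $F$ be the fiber of $x$. Let $U$ be the union of the supports of all points reachable from $x$ by at most $H(D,j-1)$ improving moves.

If $U\not\subseteq S$ we are done. If $|U|<2^{j-1}$, apply the claim for $(D,j-1)$ to $x$ and $U$. By the definition of $U$, the resulting play must end at the sink. So we may assume that $U\subseteq S$ and $|U|\ge2^{j-1}$. In particular $|S\setminus U|<2^{j-1}$.

For $i\in U$ let $y^i$ be the least point of $F_{e_i}$. Choose $i\in U$ for which $y^i$ is least. We play in three stages.
\begin{enumerate}
\item In at most $H(D,j-1)$ moves, go from $x$ to a point $z$ with $z_i\ge1$.
\item Hold $e_i$, and apply the claim for $(D-1,j)$ to $z-e_i$ and $S$. If the support leaves $S$ we are done. Otherwise we arrive at $y^i$, by Lemma \ref{lem:hold}. If $y^i$ is the sink of $F$ we are done again. If not, make one more improving move, to a point $x'$.
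\item We have $x'\prec y^{i'}$ for every $i'\in U$. Hence no point of $F$ that is at most $x'$ in the term order uses a cell of $U$. Apply the claim for $(D,j-1)$ to $x'$ and $S\setminus U$. This play ends at the sink, or at a point using a cell outside $S\setminus U$, which must lie outside $S$.
\end{enumerate}
The total length is at most $2H(D,j-1)+H(D-1,j)+1=H(D,j)$. This proves the claim.

For the theorem, hold $v=\min(x,x^*)$. By Lemma \ref{lem:hold}, the sink of the fiber of $x-v$ is $x^*-v$. Apply the claim to $x-v$, with $S$ the set of all cells and $j=k$. The play must end at the sink, and $2^{k-1}\le n$ gives the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

We use induction on $j$, then on the degree, and then on the position of $x$ in the order of its fiber. Together with Lemma \ref{lem:hold}, this shows that $\Search_j(x)$ terminates, returns the sink, and visits only points $z\preceq x$ of the fiber $F$ of $x$. In particular, the point $y$ in Step 3 is the least point of $F$ that carries the chosen token.

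For an integer $m$, let the \emph{$m$-cost} of a run be the number of oracle calls made at moments when the points it has visited carry at most $m$ distinct tokens. Fix $0<\eta\le1/4$ and put $\beta=2/\eta$. Let $\Phi$ be either of the functions
\[
\Phi(D)=(1-\eta)^{-D}\qquad\text{or}\qquad\Phi(D)=(D+1)^{16n\eta}.
\]
We claim that for $|x|=D$ and $m<2^j$, the expected $m$-cost of $\Search_j(x)$ is at most
\[
T_j(D,m)=\Phi(D)\exp\big(\beta(3j+m/2^{j-1})\big).
\]
We use lexicographic induction on $(j,D,m)$. The $m$-cost is zero if $D=0$ or $m<D$, and this covers the case $j=0$. So let $j\ge1$ and $m\ge D\ge1$. Write $r=2^{j-1}$ and $T=T_j(D,m)$. We bound three contributions.

\emph{Step 2 and the oracle call in Step 4.} All calls in Step 2 count toward the $(r-1)$-cost of $\Search_{j-1}(x)$. Including the single call in Step 4, the expected contribution is at most
\[
T_{j-1}(D,r-1)+1\ \le\ 2\Phi(D)e^{\beta(3j-1)}\ \le\ 2e^{-\beta}T\ \le\ T/\beta .
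\]
For the other two contributions we condition on the outcome of Step 2 and assume that it was interrupted. Then $|U|\ge r$. Also $|U|\ge D$, because $U$ contains the tokens of $x$.

\emph{Step 3.} Every token carried by a point $w$ is also carried by $w+te_i$. So the contribution of this step is at most the $m$-cost of the recursive call. Given $(i,t)$, its expectation is at most $T\,\Phi(D-t)/\Phi(D)$. We check that the ratio $\Phi(D-t)/\Phi(D)$ has mean at most $1-\eta$.

For the first choice of $\Phi$ this follows from $t\ge1$. For the second, at most $D/2$ tokens have $t\le D/(2n)$. So with probability at least $1/2$ we have $t\ge(D+1)/(4n)$, and then the ratio is at most $e^{-4\eta}\le1-2\eta$. The ratio is always at most one. In both cases Step 3 contributes at most $(1-\eta)T$.

\emph{The recursive call in Step 4.} For $\tau\in U$ let $y_\tau$ be the least point of $F$ carrying $\tau$. List $U$ as $\tau_1,\tau_2,\dots$ so that $y_{\tau_1}\succeq y_{\tau_2}\succeq\cdots$. Suppose that $\tau_p$ is chosen and the recursive call is made. All points that this call visits are strictly smaller than $y_{\tau_p}$, so none of them carries any of $\tau_1,\dots,\tau_p$. These $p$ tokens were already seen in Step 2. Hence the contribution is at most the $(m-p)$-cost of the recursive call. Its expectation is at most
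\[
\frac1{|U|}\sum_{p=1}^{|U|}T_j(D,m-p)\ \le\ \frac Tr\sum_{p\ge1}e^{-\beta p/r}\ \le\ T/\beta .
\]

The three contributions sum to at most $(1-\eta+2/\beta)T=T$, which proves the claim.

Now take $j=\lfloor\log_2(nD)\rfloor+1$ and $m=nD<2^j$. The $m$-cost counts every oracle call, so the expected number of calls is at most $\Phi(D)e^{(6j+4)/\eta}$. The second choice of $\Phi$, with $\eta=1/(4\sqrt n)$, gives $(2nD)^{O(\sqrt n)}$. The first choice satisfies $\Phi(D)\le e^{2\eta D}$. With $\eta=\min\{1/4,\sqrt{j/D}\}$ it gives $e^{O(\sqrt{jD}+j)}$, which is the other bound.

Finally, implement the recursive call in Step 4 as a loop. Every other recursive call lowers $j$ or the degree, so at most $D+j+1$ calls are active at once. Each stores at most $nD$ tokens, with one point carrying each of them. New points of an active call's fiber arise only from oracle answers. Between two oracle calls the algorithm therefore unwinds part of its stack and descends once, which takes time polynomial in $n$ and $D$. \qed

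\end{document}
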